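# Almost Everywhere Differentiability of Euclidean Projectors onto Closed Convex Sets with Respect to Singular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The Euclidean projector onto a closed convex set $K\subset\mathbf R^n$, $n\ge2$, is differentiable almost everywhere for Lebesgue measure. We ask which $\sigma$-finite Borel measures have this property for all $K$ at once, and call them Rademacher measures for projectors. For general Lipschitz maps only absolutely continuous measures qualify. For projectors the threshold turns out to be one dimension lower. First, we give sufficient conditions that admit singular measures. In particular, the area measure of a real analytic surface in $\mathbf R^3$ qualifies exactly when the Gaussian curvature is negative on a dense set and no open piece is ruled. Secondly, we prove a converse: if every projector is directionally differentiable $\mu$-almost everywhere outside its convex set, then the orthogonal projections of $\mu$ onto almost all hyperplanes are absolutely continuous. Thirdly, we deduce that the least Hausdorff dimension of a set carrying a nonzero Rademacher measure is $n-1$, and that such a measure is rectifiable if it is carried by a set of $\sigma$-finite $(n-1)$-dimensional measure.

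**Key words.**

Euclidean projector, Convex set, Rademacher's theorem, Directional derivative, B-subderivative, Singular measure, Rectifiability, Symplectic map

## 1 Introduction.

Let $K\subset\mathbf R^n$ be a nonempty closed convex set, $\rho_K$ the Euclidean projector onto $K$, and $\Sigma_K$ the set of points where $\rho_K$ is not differentiable. Matsumoto [10] expresses the strong stability of stationary solutions of programs with the constraint $x\in K$ through limits of Jacobians of $\rho_K$ taken off $\Sigma_K$. He computes these Jacobians when $K$ has a $C^2$ stratification, examines $\Sigma_K$ in an example, and discusses whether the limits are "blind" to sets of Lebesgue measure zero. For arbitrary $K$, this theory rests on Rademacher's theorem, which says that $\Sigma_K$ is Lebesgue null.

In his formula the Jacobian varies smoothly along each normal ray. This suggests that Lebesgue measure has one dimension more than is needed, and leads to our question:

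> For which measures $\mu$ does $\mu(\Sigma_K)=0$ hold for every closed convex set $K$?

For the class of all Lipschitz functions the answer is known. By Alberti and Marchese [2] and De Philippis and Rindler [5], only absolutely continuous measures qualify. Work on projectors has instead treated one convex set at a time. Fitzpatrick and Phelps [6] and Šilhavý [15] relate differentiability of $\rho_K$ to smoothness of the boundary or of its strata. Differentiability almost everywhere on the parallel hypersurfaces of $K$ is classical (see [16]). Kruskal [9], Shapiro [13], and Akmal, Nam and Veerman [1] construct particular sets whose projectors are not directionally differentiable. To our knowledge, the question above has not been considered.

We show that the threshold for projectors is dimension $n-1$, and that at this dimension the answer depends on geometry. For example, every projector in $\mathbf R^3$ is differentiable at almost every point of the surface $z=x^4-y^2$, whereas this fails for $z=x^2-y^2$.

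Our main result is the necessary condition in Theorem 5.1. It does not follow from [2] and [5], because their nondifferentiable maps are not projectors, and because changing $K$ moves the normal rays along which $\Sigma_K$ is organized. We overcome this by working in the space of lines, where the measure stays fixed and the normals of $K$ form a Lagrangian graph.

In section 2,

- we fix notation and relate projectors to families of lines.

In section 3,

- we prove sufficient conditions and show that $\partial_B\rho_K$ can be computed on a transversal hypersurface; and
- we answer the question completely for area measures of analytic surfaces in $\mathbf R^3$.

In section 4,

- for any compactly supported singular probability measure on $\mathbf R^{2n-2}$, we construct a Lipschitz symplectic map with two different linear blow-ups on a set of positive measure.

In section 5,

- we deduce the necessary condition, the sharp dimension, and a characterization of rectifiability by projectors.

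## 2 Preliminaries.

Throughout, $n\ge2$, $d=n-1$, and $K$ is a nonempty closed convex subset of $\mathbf R^n$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $x^+,\ x^-$ | $\rho_K(x)$ and $x-\rho_K(x)$ |
| $\nu_K(x)$ | $x^-/\Vert x^-\Vert$, for $x\notin K$ |
| $\partial_B\rho_K(x)$ | the set of limits of $D\rho_K(x_k)$ with $x_k\to x$, $x_k\notin\Sigma_K$ |
| $\partial\rho_K(x)$ | the convex hull of $\partial_B\rho_K(x)$ |
| $\mathcal L,\ \mathcal H^d$ | Lebesgue measure and $d$-dimensional Hausdorff measure |
| $\pi_e$ | the orthogonal projection onto $e^\perp$, for a unit vector $e$ |
| $B_r(x)$ | the open ball of radius $r$ centered at $x$ |

Matrices and higher derivatives carry operator norms. Hypersurfaces are embedded and have no boundary. Directional derivatives are one-sided.

**Definition 2.1.** A $\sigma$-finite Borel measure $\mu$ on $\mathbf R^n$ is a *Rademacher measure (for projectors)* if $\mu(\Sigma_K)=0$ for every $K$.

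**Definition 2.2.** A matrix $A$ is a *linear blow-up* of a Lipschitz map $F$ at $z$ if, for some sequence $\lambda_k\downarrow0$, we have $(F(z+\lambda_kh)-F(z))/\lambda_k\to Ah$ for all $h$.

For locally Lipschitz maps, both differentiability and directional differentiability at a point are preserved by composition. They are also preserved by inverting a bi-Lipschitz homeomorphism between open sets. We need the following results as well.

**Fact 2.3.** (see [11], Chapters 2, 6, 15 and 18)

(i) *If $m$ is a finite singular measure on $\mathbf R^N$, then $m(B_r(z))/r^N\to\infty$ as $r\downarrow0$ for $m$-a.e. $z$.*

(ii) *If $\mu$ is a Radon measure and $\limsup_{r\downarrow0}\mu(B_r(x))/r^d\le\lambda$ on a Borel set $E$, where $\lambda>0$, then $\mu(E)\le C_d\lambda\mathcal H^d(E)$.*

(iii) *A Borel set of finite $\mathcal H^d$ measure splits into a rectifiable and a purely unrectifiable part. Up to a null set, the first is covered by countably many $C^1$ hypersurfaces, whose tangent planes are a.e. approximate tangent planes of the set. At a.e. point of the second, the set has no approximate tangent plane.*

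(iv) (Besicovitch–Federer) *If $E\subset\mathbf R^n$ is a purely $d$-unrectifiable Borel set with $\mathcal H^d(E)<\infty$, then $\mathcal H^d(\pi_eE)=0$ for a.e. $e$.*

The next lemma is well known; we include its short proof.

**Lemma 2.4.** *For $s>0$ let $F_s(x)=x^++sx^-$. Then $x\in\Sigma_K$ if and only if $F_s(x)\in\Sigma_K$. If $M=D\rho_K(x)$ exists, then*
$$D\rho_K(F_s(x))=M\,(M+s(I-M))^{-1}.$$
*Moreover, $\partial K\subset\Sigma_K$ whenever $K$ has interior points.*

*Proof:* Since $sx^-$ is normal to $K$ at $x^+$, we have $\rho_K\circ F_s=\rho_K$ and $F_s^{-1}=F_{1/s}$. Thus $F_s$ is bi-Lipschitz. If $M$ exists, then $DF_s(x)=M+s(I-M)$, and the chain rule for $\rho_K=\rho_K\circ F_s^{-1}$ gives the formula. The converse follows on replacing $s$ by $1/s$.

At $x\in\partial K$, a derivative would be the identity on the open set $\operatorname{int}K-x$ and would vanish on a nonzero normal vector. This is impossible. ∎

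We now introduce coordinates for lines. Write points of $\mathbf R^n$ as $x=(\xi,t)\in\mathbf R^d\times\mathbf R$. For $\theta\in\mathbf R^d$ with $\|\theta\|<1$, put
$$\sigma(\theta)=\sqrt{1-\|\theta\|^2},\qquad e(\theta)=(\theta,\sigma(\theta)),\qquad g(\theta)=\theta/\sigma(\theta)=-\nabla\sigma(\theta).$$
The Hessian of $-\sigma$ is at least $I$, so
$$\langle g(\theta)-g(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|^2.\tag{1}$$
The pair $(\theta,q)\in\mathbf R^{2d}$ represents the line $\{(q+tg(\theta),t):t\in\mathbf R\}$, whose direction is $e(\theta)$.

**Lemma 2.5.** *Let $0<r<1$, and let $W$ be a convex function with Lipschitz gradient on the closed ball $\{\|\theta\|\le r\}$. Put*
$$X(\theta,t)=(\nabla W(\theta)+tg(\theta),\,t)\qquad(\|\theta\|<r,\ t>0).$$
*There are nonempty closed convex sets $K_\zeta$, $\zeta\in\mathbf Q$, with the following property. If $\nabla W$ is not differentiable (resp. not directionally differentiable) at $\theta$, and $t>0$, then for some $\zeta$ the point $X(\theta,t)$ lies outside $K_\zeta$ and $\rho_{K_\zeta}$ is not differentiable (resp. not directionally differentiable) there.*

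*Proof:* By (1) and monotonicity of $\nabla W$, the map $X$ is injective and locally bi-Lipschitz. Its image $\Omega$ is open by invariance of domain. Define
$$u(x)=\max_{\|\theta\|\le r}\{\langle x,e(\theta)\rangle-W(\theta)\},\qquad K_\zeta=\{u\le\zeta\}.$$
These sets are closed and convex. They are nonempty because $u(0,t)\to-\infty$ as $t\to-\infty$.

For $x=X(\theta,t)$, the function being maximized is concave and has a critical point at $\theta$. Hence $u(x)=\langle x,e(\theta)\rangle-W(\theta)$. Suppose that $0<u(x)-\zeta<t$. Then
$$y=x-(u(x)-\zeta)e(\theta)=X\bigl(\theta,\ t-(u(x)-\zeta)\sigma(\theta)\bigr)$$
satisfies $u(y)=\langle y,e(\theta)\rangle-W(\theta)=\zeta$. Thus $e(\theta)$ is an outer normal of $K_\zeta$ at $y$, and $\nu_{K_\zeta}(x)=e(\theta)$.

The open sets $\{x\in\Omega:0<u(x)-\zeta<t\}$ cover $\Omega$. On each of them, $X^{-1}(x)$ consists of the first $d$ components of $\nu_{K_\zeta}(x)$ followed by $t$. So either kind of differentiability of $\rho_{K_\zeta}$ at $x$ passes to $X^{-1}$, then to $X$, and then to $\nabla W$. ∎

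## 3 Sufficient Conditions and Differentiability on Hypersurfaces.

In this section we exhibit singular Rademacher measures. The starting point is a consequence of Lemma 2.4 and Fubini's theorem.

**Proposition 3.1.** *Let $S$ be a $C^1$ hypersurface. Then $\rho_K$ is differentiable at $\mathcal H^d$-a.e. $x\in S\setminus K$ such that $\nu_K(x)\notin T_xS$.*

*Proof:* Fix such a point $x_0$, a small neighborhood $V$ of $x_0$ in $S$, and a small $\epsilon>0$. On $V\times(-\epsilon,\epsilon)$ define $G(y,t)=y+t\nu_K(y)$. Since $\nu_K$ is locally Lipschitz, $G$ differs from the diffeomorphism $(y,t)\mapsto y+t\nu_K(x_0)$ by a map with arbitrarily small Lipschitz constant. Therefore $G$ is a bi-Lipschitz homeomorphism onto a neighborhood of $x_0$. Lemma 2.4 gives
$$G^{-1}(\Sigma_K)=(\Sigma_K\cap V)\times(-\epsilon,\epsilon).\tag{2}$$
Since $\mathcal L(\Sigma_K)=0$, we obtain $\mathcal H^d(\Sigma_K\cap V)=0$. ∎

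Warga [17] proved that the generalized Jacobian of a Lipschitz map is unchanged if the approximating points must avoid a given Lebesgue null set. For projectors this blindness persists in one dimension less.

**Corollary 3.2.** *Let $S$ be a $C^1$ hypersurface, and let $\bar x\in S\setminus K$ satisfy $\nu_K(\bar x)\notin T_{\bar x}S$. Then $\partial_B\rho_K(\bar x)$ is the set of limits of $D\rho_K(y_k)$ with $y_k\in S\setminus\Sigma_K$ and $y_k\to\bar x$. For any $\mathcal H^d$-null set $\mathcal N\subset S$, the limits with $y_k\notin\mathcal N$ have convex hull $\partial\rho_K(\bar x)$.*

*Proof:* If $x_k\notin\Sigma_K$ and $x_k\to\bar x$, write $x_k=G(y_k,t_k)=F_{s_k}(y_k)$. Then $y_k\to\bar x$ and $s_k\to1$, so $D\rho_K(x_k)-D\rho_K(y_k)\to0$ by Lemma 2.4. For the last assertion, apply Warga's theorem to the Lebesgue null set $G((\mathcal N\cap V)\times(-\epsilon,\epsilon))$. ∎

A *tube of radius $r$* is the $r$-neighborhood of a line.

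**Theorem 3.3.** *Suppose that a Borel measure $\mu$ satisfies $\mu(T)\le Cr^d$ for every $r>0$ and every tube $T$ of radius $r$. Then $\mu$ is a Rademacher measure.*

*Proof:* For $x_0\notin K$, apply (2) with $S=x_0+\nu_K(x_0)^\perp$. Cover the null set $\Sigma_K\cap V$ by balls of radii $r_i$ with $\sum r_i^d$ arbitrarily small. Then $\Sigma_K$ is covered near $x_0$ by tubes of radii $O(r_i)$. Hence $\mu(\Sigma_K\setminus K)=0$.

It remains to show that $\mu(\partial K)=0$; compare [4]. The set $\partial K$ has locally finite $\mathcal H^d$ measure. At $\mathcal H^d$-a.e. $x\in\partial K$, the set $\partial K\cap B_r(x)$ lies in a slab of width $o(r)$. The part of a slab of width $\epsilon r$ inside $B_r(x)$ is covered by $O(\epsilon^{1-d})$ tubes of radius $\epsilon r$, so its measure is $O(\epsilon r^d)$. Thus the upper $d$-density of $\mu|\partial K$ is bounded everywhere and vanishes $\mathcal H^d$-a.e. on $\partial K$. Fact 2.3 (ii) completes the proof. ∎

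Let $S$ be a $C^\infty$ hypersurface with local defining function $F$. A line $x+\mathbf Rv$ has *contact of infinite order* with $S$ at $x$ if $t\mapsto F(x+tv)$ vanishes to infinite order at $0$.

**Theorem 3.4.** *Let $S$ be a $C^\infty$ hypersurface. Suppose that, at $\mathcal H^d$-a.e. $x\in S$, the second fundamental form is indefinite and no line has contact of infinite order. Then $\mathcal H^d|S$ is a Rademacher measure.*

*Proof:* Let $x$ be a density point of $S\cap\partial K$ in $S$, and let $v\ne0$ be normal to $K$ at $x$. The function $\langle v,\cdot-x\rangle$ on $S$ is nonpositive on a set of density one at $x$. Its gradient therefore vanishes at $x$ and its Hessian is negative semidefinite, since otherwise it would be positive on a sector. This Hessian is a nonzero multiple of the second fundamental form. Hence $\mathcal H^d(S\cap\partial K)=0$.

By Proposition 3.1, it remains to show that $Y=\{x\in S\setminus K:\nu_K(x)\in T_xS\}$ is null. Define, locally and off $K$,
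$$f_k(x)=D^kF(x)[\nu_K(x),\dots,\nu_K(x)].$$
These functions are locally Lipschitz. Since $\nu_K$ is constant along normal rays, the derivative of $t\mapsto f_k(x+t\nu_K(x))$ at $0$ is $f_{k+1}(x)$.

We have $f_0=0$ on $Y$. Suppose that $f_k=0$ a.e. on $Y$, and let $x\in Y\cap\{f_k=0\}$ be a density point of this set in $S$. Since $\nu_K(x)$ is tangent to $S$, the set contains points $x+t\nu_K(x)+o(t)$. Thus $f_k(x+t\nu_K(x))=o(t)$, and $f_{k+1}(x)=0$. By induction, the normal line has contact of infinite order at a.e. point of $Y$. So $Y$ is null. ∎

**Remark 3.5.** (i) For $n\ge3$, Theorem 3.4 applies to
$$x_n=x_1^4+\dots+x_{n-2}^4-x_{n-1}^2.$$
The Hessian is indefinite a.e., and a line with contact of infinite order would lie in the hypersurface. Its direction $v$ would satisfy $v_1=\dots=v_{n-2}=0$, then $v_{n-1}=0$, then $v_n=0$, by comparing the coefficients of $t^4$, $t^2$ and $t$.

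(ii) For every $n\ge2$, Shmerkin and Suomala [14, Theorems 1.1 and 1.2 and their proofs] construct a probability measure with $\mu(T)\le Cr^d$ on a purely unrectifiable set of Hausdorff dimension $d$. It is a Rademacher measure by Theorem 3.3.

We call a surface *ruled* if it carries a smooth unit tangent field whose integral curves are straight.

**Theorem 3.6.** *Let $S\subset\mathbf R^3$ be a real analytic surface. Then the following (i) and (ii) are equivalent.*

(i) *$\mathcal H^2|S$ is a Rademacher measure.*

(ii) *The Gaussian curvature $\kappa$ is negative on a dense subset of $S$, and no nonempty open subset of $S$ is ruled.*

*Proof:* (ii)⇒(i): By analyticity, $\kappa<0$ a.e. Near a point with $\kappa<0$ there are two analytic unit asymptotic fields $v_1,v_2$ and an analytic defining function $F$.

Suppose that lines with contact of infinite order occur there on a set of positive measure. Then, for one $i$, all the analytic functions $D^kF(x)[v_i(x),\dots,v_i(x)]$ vanish on a set of positive measure, and hence identically. So $x+tv_i(x)\in S$ for small $t$. This segment is an asymptotic curve, and by continuity it is an integral curve of $v_i$. This contradicts (ii). Therefore Theorem 3.4 applies.

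(i)⇒(ii): If $\kappa\ge0$ on an open set, the second fundamental form is semidefinite with constant signature on a smaller open set. A piece of $S$ then lies in the boundary of a convex body, which contradicts (i) by Lemma 2.4. So $\kappa<0$ on a dense set.

Suppose that an open piece is ruled. We may assume $\kappa<0$ on it. Take a regular curve $\gamma$ in this piece with $\gamma'(0)$ orthogonal to the ruling, and let $v(s)$ be the unit direction of the ruling at $\gamma(s)$. Then $v'(0)\neq0$, because $\kappa<0$ forces its normal component to be nonzero. After replacing $\gamma$ by $\gamma+tv$ for a small $t$, and $v$ by $-v$ if necessary, we have $\langle\gamma'(0),v'(0)\rangle>0$.

Choose coordinates with $\gamma(0)=0$ and $v(0)=(0,0,1)$. The rulings form a curve $(\theta(s),q(s))$ in the space of lines, with $\langle q'(0),\theta'(0)\rangle>0$. Take smooth coordinates $(s,f)$ near $0$ in the $\theta$-plane in which $\theta(s)$ is $(s,0)$, and put
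$$W_0=\int_0^s\langle q,\theta'\rangle+f\,\Bigl\langle q(s),\frac{\partial\theta}{\partial f}(s,0)\Bigr\rangle,\qquad W=W_0+\Lambda f^2+\max(f,0)^2.$$
Then $\nabla W_0(\theta(s))=q(s)$. Hence $D^2W_0(0)$ is positive on $\theta'(0)$, which spans $\ker Df(0)$. For large $\Lambda$, the function $W$ is therefore convex near $0$ and has Lipschitz gradient.

We have $\nabla W(\theta(s))=q(s)$, and $\nabla W$ is not differentiable at $\theta(s)$. The points $X(\theta(s),t)$ with small $s$ and small $t>0$ form a nonempty open subset of $S$. By Lemma 2.5, this subset is covered by countably many sets $\Sigma_{K_\zeta}$. This contradicts (i). ∎

Thus the catenoid has property (i), whereas the helicoid and the sphere do not.

## 4 Nondifferentiable Symplectic Maps for Singular Measures.

In this section $N=2d$, and $J$ is the standard symplectic matrix on $\mathbf R^d\times\mathbf R^d$. We fix a compactly supported singular Borel probability measure $m$ on $\mathbf R^N$. Our aim is the following theorem.

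**Theorem 4.1.** *Let $0<\delta<1$. There are smooth symplectic diffeomorphisms $\Phi_k$ of $\mathbf R^N$, with $\|D\Phi_k-I\|\le\delta$, that converge uniformly to a map $\Phi$ with the following property. There are a Borel set $\mathcal G$ with $m(\mathcal G)>0$ and Borel matrix functions $A,A'$ on $\mathcal G$ such that, for $z\in\mathcal G$, the matrices $A(z)\neq A'(z)$ are cluster points of $D\Phi_k(z)$ and linear blow-ups of $\Phi$ at $z$.*

Put $r_j=2^{-j}$. For $\omega\in\{0,1/3\}^N$ we use the shifted dyadic grid
$$\mathcal D_j=\{r_j([0,1)^N+k+(-1)^j\omega):k\in\mathbf Z^N\}\qquad(j\ge0).$$
These partitions are nested. Let $Q_j(z)$ be the cube of $\mathcal D_j$ containing $z$. For any $z$ and $j$, at least one of the $2^N$ grids satisfies $B_{r_j/6}(z)\subset Q_j(z)$.

For a cube $Q$ of side $r$, let
$$\mathcal W(Q)=\{w\in C_c^\infty(\operatorname{int}Q):\|D^3w\|_\infty\le1/r\}.$$
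Such functions satisfy $\|D^2w\|_\infty\le1$ and $\|Dw\|_\infty\le r$. Define
$$a(Q)=\sup_{w\in\mathcal W(Q)}\frac1{m(Q)}\Bigl\|\int D^2w\,dm\Bigr\|,$$
with $a(Q)=0$ if $m(Q)=0$.

The first lemma is a version, for smooth test functions, of the square function criteria for absolute continuity in [8], [12] and [3]. The idea of using product expansions of measures in problems of nondifferentiability appears in work announced by Csörnyei and Jones [7].

**Lemma 4.2.** *For at least one of the grids, $\sum_ja(Q_j(z))^2=\infty$ on a set of positive $m$-measure.*

*Proof:* Suppose not. Fix an integer $p$ with $2^p>8\sqrt N$. Put $f_j=m(B_{r_j}(z))$ and
$$\beta_j=\frac1{f_{j-p}}\sup\Bigl\{\Bigl\|\int D^2w\Bigl(\frac{y-z}{r_j}\Bigr)dm(y)\Bigr\|:w\in C_c^\infty(B_1(0)),\ \|D^3w\|_\infty\le1\Bigr\}.$$
For one of the grids we have $B_{r_j}(z)\subset Q_{j-3}(z)\subset B_{r_{j-p}}(z)$, and so $\beta_j\le8a(Q_{j-3}(z))$. Thus $m$-a.e. $z$ satisfies
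$$\sum_j\beta_j^2<\infty,\qquad f_j/r_j^N\to\infty.$$
In Steps 1 and 2 we fix such a point $z$, and constants may depend on it.

*Step 1: $f_j/f_{j+1}$ is bounded.* Let $\Lambda=2^{(N+1)(p+1)}$, and call $j$ good if $f_{j-p}\le\Lambda f_{j+1}$. There are arbitrarily large good indices, since otherwise $f_j=O(r_j^{N+1})$.

Along good indices, the measures $m(z+r_j\,\cdot)/f_{j+1}$ on $B_1(0)$ have mass at most $\Lambda$. Since $\beta_j\to0$, each weak limit has zero distributional Hessian, and thus has an affine density. The mass of a centered ball is then proportional to its volume. Hence, along good indices,
$$f_{j+p+2}/f_{j+1}\to2^{-N(p+1)}>1/\Lambda.$$
So $j+p+1$ is good whenever $j$ is good and large. By monotonicity of $f_j$, it follows that $f_j\le\Lambda f_{j+1}$ for all large $j$.

*Step 2: smoothed densities vary little.* Let $\gamma$ be a smooth even probability density, supported in $B_1(0)$ and positive near $0$. Let $U_0,U_1,\dots$ be independent random vectors with density $\gamma$. The density $\chi$ of $\sum_{i\ge0}r_iU_i$ is smooth, is supported in $\{\|y\|\le2\}$, and satisfies $\chi(0)>0$. Let $u_j$ be the convolution of $m$ with $r_j^{-N}\chi(\cdot/r_j)$. Then
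$$u_j(y)=\int u_{j+1}(y-r_jv)\gamma(v)\,dv.\tag{3}$$
Set
$$s_j=\frac{r_j^2}{u_j(z)}\sup_{B_{8r_j}(z)}\|D^2u_j\|,\qquad t_j=\frac{r_j\|\nabla u_j(z)\|}{u_j(z)}.$$

By Step 1, $u_j(z)\ge C^{-1}r_j^{-N}f_{j-4-p}$. In particular, $u_j(z)\to\infty$. For $y\in B_{8r_j}(z)$, the function $\chi((y-\cdot)/r_j)$ has compact support in $B_{r_{j-4}}(z)$. Therefore $s_j\le C\beta_{j-4}$, and $\sum s_j^2<\infty$.

From (3), the evenness of $\gamma$, and Taylor's formula,
$$|u_j(z)-u_{j+1}(z)|\le2s_{j+1}u_{j+1}(z),$$
$$r_{j+1}\|\nabla u_j(z)-\nabla u_{j+1}(z)\|\le2s_{j+1}u_{j+1}(z).$$
Hence $t_{j+1}\le\frac12(1+2s_{j+1})t_j+2s_{j+1}$, which gives $\sum t_j^2<\infty$. Consequently, there is a square summable sequence $\epsilon_j$ such that
$$\Bigl|\frac{u_j(y)}{u_j(z)}-1\Bigr|+\Bigl|\frac{u_{j+1}(y)}{u_j(z)}-1\Bigr|\le\epsilon_j\qquad(\|y-z\|\le3r_j).\tag{4}$$

*Step 3: a contradiction.* Let $Z$ have law $m$ and be independent of the $U_i$. Put $Y_j=Z+\sum_{i\ge j}r_iU_i$. Then $Y_j$ has density $u_j$, and $\|Y_j-Z\|\le2r_j$. Let $\mathcal F_j$ be the increasing $\sigma$-algebras generated by $U_0,\dots,U_{j-1},Y_j$. Given $\mathcal F_j$, the vector $U_j$ has density $\gamma L_j$, where
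$$L_j(v)=u_{j+1}(Y_j-r_jv)/u_j(Y_j).$$
The variable $\Delta_j=\sup_{\|v\|\le1}|L_j(v)-1|$ is $\mathcal F_j$-measurable. By (4), $\sum\Delta_j^2<\infty$ almost surely.

Let $\eta_j=\log L_j(U_j)$ if $\Delta_j\le1/2$, and $\eta_j=0$ otherwise. Then $|\eta_j|\le\min(1,2\Delta_j)$. On $\{\Delta_j\le1/2\}$,
$$0\le\mathbf E[\eta_j\mid\mathcal F_j]=\int\gamma L_j\log L_j\le\int\gamma(L_j-1)^2\le\Delta_j^2.$$
The martingale $\sum(\eta_j-\mathbf E[\eta_j\mid\mathcal F_j])$ has finite predictable quadratic variation, so it converges almost surely. Hence $\sum\eta_j$ converges almost surely.

For large $j$ we have $\eta_j=\log u_{j+1}(Y_{j+1})-\log u_j(Y_j)$, so $u_j(Y_j)$ is almost surely bounded. But $u_j(Y_j)/u_j(Z)\to1$ by (4), and $u_j(Z)\to\infty$. This is a contradiction. ∎

From now on we use the grid given by Lemma 4.2. If a quantity $b_Q$ is indexed by cubes, we write $b_j(z)=b_{Q_j(z)}$.

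**Lemma 4.3.** *There are functions $w_Q\in\mathcal W(Q)$ and a Borel field $P$ of symmetric matrices, with $\|P\|\le2$ and $m\{P\neq0\}>0$, having the following property. Put $P_Q=m(Q)^{-1}\int D^2w_Q\,dm$, with $P_Q=0$ if $m(Q)=0$. For any $\epsilon>0$ and $k$, there are numbers $b_Q\ge0$, nonzero only for finitely many cubes and only in generations $j\ge k$, such that*
$$\sum_jb_j^2\le\epsilon^2\ \text{ and }\ \sum_jb_j\|P_j\|\le2\ \text{ everywhere},\qquad\int\Bigl\|\sum_jb_jP_j-P\Bigr\|\,dm\le\epsilon.$$

*Proof:* Choose $w_Q$ with $\|P_Q\|\ge a(Q)/2$. Each $P_Q$ has an entry of absolute value at least $\|P_Q\|/N$, and there are finitely many positions. After replacing some $w_Q$ by $-w_Q$ or $0$, we may therefore assume two things:

- one fixed entry $\ell(P_Q)$ satisfies $\ell(P_Q)\ge\|P_Q\|/N$ for all $Q$;
- $\sum_j\|P_j\|^2=\infty$ on a set $\Theta$ of positive measure.

For $k\ge1$ and $k\le j\le k'$, put $b_j^k=\|P_j\|/k$ where $\sum_{i=k}^{j-1}\|P_i\|^2<k$. Put $b_j^k=0$ in all other cases. Then $b^k_j$ is constant on the cubes of $\mathcal D_j$, and
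$$\sum_jb_j^k\|P_j\|\le2,\qquad\sum_j(b_j^k)^2\le2/k.$$
Choose $k'$ so large that the first sum is at least $1$ on half of $\Theta$.

The fields $M_k=\sum_jb_j^kP_j$ satisfy $\|M_k\|\le2$ and $\int\ell(M_k)\,dm\ge m(\Theta)/(2N)$. Let $P$ be a weak cluster point in $L^2(m)$. It is nonzero. By Mazur's lemma, convex combinations of the $M_k$ with arbitrarily large $k$ converge strongly to $P$. The same convex combinations of the families $b^k$ have the required properties. ∎

The next lemma realizes $P$ by symplectic maps, with either sign. In the rest of this section, $C$ and the implied constants depend only on $N$.

**Lemma 4.4.** *There is $\tau_0>0$ such that, for $0<|\tau|\le\tau_0$ and any $k$, there is a smooth symplectic diffeomorphism $\psi$ with the following properties. It preserves each cube of $\mathcal D_k$, it is the identity outside a compact subset of the union of their interiors, and*
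$$\|D\psi-I\|\le6|\tau|\ \text{ everywhere},\qquad\int\|D\psi-I-\tau JP\|\,dm\le C\tau^2.$$

*Proof:* Take $b_Q$ from Lemma 4.3 with $\epsilon=|\tau|$. Let $k'$ be the last generation used. Starting with $\Psi_{k-1}=\mathrm{id}$, we define $\Psi_j$ and $A_j=D\Psi_j$ for $k\le j\le k'$ as follows. For $Q\in\mathcal D_j$, set
$$c_Q=\begin{cases}\tau b_Q&\text{if }\sup_Q\|A_{j-1}-I\|\le5|\tau|,\\0&\text{otherwise.}\end{cases}$$
Let $\varphi_j$ be the time-one map of the Hamiltonian field $J\nabla\sum_{Q\in\mathcal D_j}c_Qw_Q$. Put $\Psi_j=\Psi_{j-1}\circ\varphi_j$ and $\psi=\Psi_{k'}$.

We have $\sum_jc_j^2\le\tau^4$. The map $\varphi_j$ preserves each $Q\in\mathcal D_j$. On $Q$, the flow equation and its variational equations give
$$\|\varphi_j-\mathrm{id}\|\le|c_Q|r_j,\qquad\|D\varphi_j-I\|\le2|c_Q|,\qquad\|D^2\varphi_j\|\le C|c_Q|/r_j,$$
$$D\varphi_j=I+c_QJD^2w_Q+O(c_Q^2).$$
Since $A_j=(A_{j-1}\circ\varphi_j)D\varphi_j$, the rule defining $c_Q$ yields $\|A_j-I\|\le6|\tau|$ everywhere, by induction.

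Put $o_j(z)=r_j\sup_{Q_j(z)}\|D^2\Psi_{j-1}\|$, so that $o_k=0$. The chain rule gives
$$o_{j+1}\le\tfrac12(1+2\tau^2)^2o_j+C|c_j|\le\tfrac34o_j+C|c_j|.$$
Hence $\sum_jo_j^2\le C\tau^4$ everywhere. On $Q\in\mathcal D_j$, with center $z_Q$, we obtain
$$A_j-A_{j-1}=Z_j+O\bigl(|c_j|(o_j+|c_j|)\bigr),\qquad Z_j=c_QA_{j-1}(z_Q)JD^2w_Q.\tag{5}$$
The errors in (5) sum to $O(\tau^4)$.

Let $\mathbf E_j$ denote conditional expectation on $\mathcal D_j$ with respect to $m$. Then
$$\mathbf E_jZ_j=c_jJP_j+O(\tau^2b_j\|P_j\|).$$
The function $Z_j$ has Lipschitz constant $O(|c_Q|/r_j)$ on $Q$. Therefore, $m$-a.e.,
$$Z_j-\mathbf E_jZ_j=\sum_{i\ge0}(\mathbf E_{j+i+1}-\mathbf E_{j+i})Z_j,$$
and the $i$-th term is $O(2^{-i}|c_j|)$. For fixed $i$, these terms are martingale differences in $j$. Applying Doob's inequality for each $i$ and summing, we find that
$$M=\max_l\Bigl\|\sum_{j=k}^l(Z_j-\mathbf E_jZ_j)\Bigr\|\quad\text{satisfies}\quad\|M\|_{L^2(m)}\le C\tau^2.$$
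Summing (5) now gives, $m$-a.e. and for every $l$,
$$\Bigl\|A_l-I-\sum_{j=k}^lc_jJP_j\Bigr\|\le M+C\tau^2.\tag{6}$$

Let $z$ satisfy (6) and $M(z)\le|\tau|$. Then $\|A_l(z)-I\|\le3|\tau|+C\tau^2$. The oscillation of $A_l$ on $Q_{l+1}(z)$ is at most $\sqrt No_{l+1}(z)\le C\tau^2$. For small $\tau_0$, it follows that $c_j(z)=\tau b_j(z)$ for all $j$.

By (6) and Lemma 4.3, the set $\{M\le|\tau|\}$ thus contributes $O(\tau^2)$ to the integral in the statement. Its complement has measure $O(\tau^2)$ by Chebyshev's inequality, and the integrand is bounded. ∎

*Proof of Theorem 4.1:* Choose $s\in(0,1/4)$ so small that $\|\exp(\sigma JP)-I\|\le\delta/8$ for $0\le\sigma\le s$. Note that $\exp(sJP)\neq I$ wherever $P\neq0$.

Let $\eta>0$ be small. Choose numbers $\tau_k\ne0$ with $\sum\tau_k^2\le\eta^2$, whose partial sums $\sigma_k$ stay in $[0,s]$ and equal each of $0$ and $s$ infinitely often. This is done by crossing $[0,s]$ repeatedly with ever shorter steps.

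Put $\Phi_0=\mathrm{id}$ and $\lambda_{-1}=1$. Given $\Phi_{k-1}$, choose $0<\lambda_{k-1}\le\lambda_{k-2}/2$ and then a generation $j_k$ such that
$$\lambda_{k-1}\|D^2\Phi_{k-1}\|_\infty\le1/k,\qquad r_{j_k}\le2^{-k}\lambda_{k-1},\qquad\sqrt Nr_{j_k}\|D^2\Phi_{k-1}\|_\infty\le\tau_k^2.$$
Let $\psi_k$ be given by Lemma 4.4 for $\tau_k$ and $\mathcal D_{j_k}$. Call $Q\in\mathcal D_{j_k}$ active if $\sup_Q\|D\Phi_{k-1}-I\|\le\delta/2$. Define $\Phi_k=\Phi_{k-1}\circ\psi_k$ on active cubes, and $\Phi_k=\Phi_{k-1}$ elsewhere.

Each $\Phi_k$ is a smooth symplectic diffeomorphism equal to the identity outside a compact set. For small $\eta$, induction gives $\|D\Phi_k-I\|\le\delta$. Also $\|\Phi_k-\Phi_{k-1}\|_\infty\le Cr_{j_k}$. Thus $\Phi_k$ converges uniformly to a map $\Phi$, and $\|\Phi-\Phi_k\|_\infty\le C2^{-k}\lambda_k$. Consequently,
$$\frac{\Phi(z+\lambda_kh)-\Phi(z)}{\lambda_k}-D\Phi_k(z)h\to0\qquad\text{for all }z,h.$$
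So every cluster point of $D\Phi_k(z)$ is a linear blow-up of $\Phi$ at $z$.

Put $R_k=\tau_k^2+\|D\psi_k-I-\tau_kJP\|$. Then $\int\sum_kR_k\,dm\le C\eta^2$. For small $\eta$, the set
$$\mathcal G=\Bigl\{P\ne0,\ \sum_kR_k\le\eta\Bigr\}$$
therefore has positive measure.

Fix $z\in\mathcal G$ and put $V_k=D\Phi_k(z)\exp(-\sigma_kJP(z))$. If $Q_{j_k}(z)$ is active, then
$$D\Phi_k(z)=D\Phi_{k-1}(z)\exp(\tau_kJP(z))+O(R_k(z)),$$
so $V_k-V_{k-1}=O(R_k(z))$. If the cubes containing $z$ were active in the first $k$ steps, it follows that
$$\|D\Phi_k(z)-I\|\le\delta/8+C\eta\le\delta/4.$$
The oscillation of $D\Phi_k$ on the next cube is at most $\eta^2$, so that cube is active too.

Hence all these cubes are active, and $V_k$ converges to an invertible matrix $A(z)$. Both $A(z)$ and $A'(z)=A(z)\exp(sJP(z))$ are cluster points of $D\Phi_k(z)$, and they are different. ∎

## 5 A Converse of Rademacher's Theorem for Euclidean Projectors.

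We now prove the necessary condition. Its hypothesis is weaker than Definition 2.1: it requires only directional derivatives, and only outside $K$.

**Theorem 5.1.** *Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbf R^n$. Suppose that, for every nonempty closed convex set $K$, the projector $\rho_K$ is directionally differentiable at $\mu$-a.e. point of $\mathbf R^n\setminus K$. Then, for almost every unit vector $e$, the image of $\mu$ under $\pi_e$ is absolutely continuous with respect to $\mathcal H^{n-1}|e^\perp$.*

*Proof:* By countable additivity, we may assume that $\mu$ is finite and has compact support. Choose any Cartesian coordinates in which $\operatorname{supp}\mu\subset\{t\ge1\}$. It suffices to prove the conclusion for $e=e(\theta)$ and a.e. $\theta\in B_{1/2}(0)$, because finitely many such caps cover the sphere.

The line through $x=(\xi,t)$ with direction $e(\theta)$ is
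$$\ell_x(\theta)=(\theta,\ \xi-tg(\theta)).$$
Let $m_0$ be the image of $\mu\otimes\mathcal L|B_{1/2}(0)$ under $(x,\theta)\mapsto\ell_x(\theta)$. Its slice at $\theta$ is the image of $\mu$ under $x\mapsto\xi-tg(\theta)$. This map is $\pi_{e(\theta)}$ followed by a linear isomorphism. By uniqueness of disintegration, it is enough to show that $m_0$ is absolutely continuous.

Suppose not, and let $m$ be the normalized singular part of $m_0$. Apply Theorem 4.1 with $\delta=1/20$. Write $\Phi=(\Phi^1,\Phi^2)$, with both components in $\mathbf R^d$.

*Step 1: choice of a Lagrangian plane.* For a symmetric $d\times d$ matrix $H$, let $L_H=\{(h,Hh):h\in\mathbf R^d\}$. We claim that for each $z\in\mathcal G$ there is a rational symmetric $H$ with $\|H-I\|<1/2$ and
$$A(z)^{-1}L_H\neq A'(z)^{-1}L_H.\tag{7}$$
Otherwise $M=A'(z)A(z)^{-1}$ preserves all these planes. In block form, this says
$$M_{21}+M_{22}H=HM_{11}+HM_{12}H.$$
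This polynomial identity extends to all symmetric $H$. Comparing degrees gives $M_{21}=M_{12}=0$ and $M_{22}H=HM_{11}$ for all $H$. So $M$ is scalar. It is also symplectic, and $\|M-I\|<1$. Hence $M=I$, contrary to $A(z)\ne A'(z)$.

We may therefore fix $H$ such that the Borel set $\mathcal G_H\subset\mathcal G$ on which (7) holds has positive $m_0$-measure.

*Step 2: a family of convex functions.* Put $\alpha=\Phi^2-H\Phi^1$. Then $\alpha(\theta,q)=q-H\theta+R(\theta,q)$, where $R$ has Lipschitz constant at most $1/10$. By the contraction principle, each level set $\{\alpha=a\}$, $a\in\mathbf R^d$, is a graph $q=p_a(\theta)$, and
$$\|p_a(\theta)-p_{a'}(\theta)\|\le2\|a-a'\|.\tag{8}$$

The same construction with $\Phi_k$ gives smooth maps $p_{a,k}$ that converge uniformly to $p_a$. Implicit differentiation gives
$$\|Dp_{a,k}-H\|\le\tfrac{10}9\cdot\tfrac1{10}\cdot\tfrac52<\tfrac12.$$
The graph of $p_{a,k}$ is the preimage of an affine Lagrangian plane under a symplectic map. So $Dp_{a,k}$ is symmetric, and the last estimate makes it positive definite and bounded. Passing to the limit, we obtain $p_a=\nabla W_a$ for a convex function $W_a$ with Lipschitz gradient.

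Suppose that $z=(\theta,p_a(\theta))\in\mathcal G$ and that $p_a$ is directionally differentiable at $\theta$. Since $\alpha$ is constant on the graph and $\Phi$ is Lipschitz,
$$A(z)\,(h,p_a'(\theta;h))\in L_H\qquad\text{for all }h.$$
Since $\|A(z)-I\|\le\delta$, the plane $A(z)^{-1}L_H$ is a graph over $\mathbf R^d$. It therefore equals the graph of $p_a'(\theta;\cdot)$. The same holds for $A'(z)$, so (7) fails. Thus
$$(\theta,p_a(\theta))\in\mathcal G_H\ \Longrightarrow\ \nabla W_a\text{ is not directionally differentiable at }\theta.\tag{9}$$

*Step 3: choice of $a$.* Take a compact set $\Gamma\subset\operatorname{supp}\mu\times B_{1/2}(0)$ of positive $\mu\otimes\mathcal L$-measure on which $\ell_x(\theta)\in\mathcal G_H$. Let
$$\Gamma'=\{(x,\alpha(\ell_x(\theta))):(x,\theta)\in\Gamma\},$$
which is also compact. The relation $a=\alpha(\ell_x(\theta))$ means
$$\xi=\nabla W_a(\theta)+tg(\theta).\tag{10}$$
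If $(\theta,a)$ and $(\theta',a')$ satisfy (10) for the same $x$, then (1), (8), $t\ge1$ and monotonicity of $\nabla W_a$ give $\|\theta-\theta'\|\le2\|a-a'\|$.

So each $x$-slice of $\Gamma$ is a $2$-Lipschitz image of the corresponding slice of $\Gamma'$. Hence $\Gamma'$ has positive $\mu\otimes\mathcal L$-measure. By Fubini's theorem, there is $a$ such that $E=\{x:(x,a)\in\Gamma'\}$ satisfies $\mu(E)>0$.

Apply Lemma 2.5 with $W=W_a$ and $r=1/2$. By (9) and (10), every $x\in E$ equals $X(\theta,t)$ for some $\theta$ at which $\nabla W_a$ is not directionally differentiable. Thus $E$ is covered by the countably many sets
$$\{x\notin K_\zeta:\rho_{K_\zeta}\text{ is not directionally differentiable at }x\}.$$
Each of them is $\mu$-null by hypothesis. This is a contradiction. ∎

**Corollary 5.2.** *Let $\mu$ satisfy the hypothesis of Theorem 5.1; in particular, $\mu$ may be any Rademacher measure.*

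(i) *$\mu$ vanishes on every Borel set $E$ with $\mathcal H^{n-1}(E)=0$.*

(ii) *If $\mu$ is carried by a Borel set of $\sigma$-finite $\mathcal H^{n-1}$ measure, then $\mu$ is rectifiable. That is, it is absolutely continuous with respect to $\mathcal H^{n-1}$ and is carried by countably many $C^1$ hypersurfaces.*

*Consequently, the least Hausdorff dimension of a Borel set carrying a nonzero Rademacher measure is $n-1$.*

*Proof:* By Theorem 5.1, $\mu$ vanishes on every Borel set whose projections $\pi_eE$ are $\mathcal H^d$-null for a.e. $e$. This gives (i). Together with Fact 2.3 (iii) and (iv), it gives (ii). The dimension is at least $n-1$ by (i), and this value is attained by Remark 3.5. ∎

Thus, for every nonzero finite measure on a set of dimension less than $n-1$, some projector fails to be directionally differentiable on a set of positive measure outside its convex set. Shapiro's phenomenon [13] corresponds to a point mass in the plane.

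**Corollary 5.3.** *Let $E\subset\mathbf R^n$ be a Borel set with $\mathcal H^{n-1}(E)<\infty$. Then the following (i) and (ii) are equivalent.*

(i) *$E$ is $(n-1)$-rectifiable.*

(ii) *For every $K$ and $\mathcal H^{n-1}$-a.e. $x\in E\setminus K$, either $\rho_K$ is differentiable at $x$, or $E$ has an approximate tangent hyperplane at $x$ that contains $\nu_K(x)$.*

*Proof:* The implication (i)⇒(ii) follows from Fact 2.3 (iii) and Proposition 3.1. Assume (ii), and let $E'$ be the purely unrectifiable part of $E$. The second alternative occurs at almost no point of $E'$. So $\mathcal H^d|E'$ satisfies the hypothesis of Theorem 5.1, and Corollary 5.2 gives $\mathcal H^d(E')=0$. ∎

**Remark 5.4.** The condition in Theorem 5.1 is not sufficient for $\mu$ to be a Rademacher measure. The area measure of a sphere has absolutely continuous projections, but it is carried by the boundary of a convex body. Also, Theorem 5.1 concerns measures. It does not assert that every $\mathcal H^{n-1}$-null set is contained in some $\Sigma_K$.

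## 6 Conclusions.

We have studied the measures with respect to which all Euclidean projectors onto closed convex sets are differentiable almost everywhere. First, unlike the corresponding class for Lipschitz maps, this class contains singular measures. It contains every measure whose hyperplane projections have uniformly bounded densities, and the area measures of the saddle hypersurfaces in Theorem 3.4. Secondly, every measure in the class has absolutely continuous projections onto almost all hyperplanes. Thirdly, the critical dimension is exactly $n-1$, and on sets of $\sigma$-finite $\mathcal H^{n-1}$ measure membership forces rectifiability.

For area measures of analytic surfaces in $\mathbf R^3$, our criterion is necessary and sufficient. For arbitrary measures, a gap remains between Theorems 3.3 and 5.1, and we have not obtained a full characterization.
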